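# Weak Subgradients of Set-Valued Mappings under Multipoint Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract** We prove the existence of Chen–Jahn weak subgradients in cases where neither the mapping nor its contingent derivative is convex. Suppose that the derivative bounds the increments of the mapping from below, and that it has calm lower bounds under $k$ linearly independent positive functionals. A weak subgradient of rank at most $k$ then exists whenever any $k+1$ points of the graph of the derivative include two whose sum lies in its epigraph. Cone-convexity is the case $k=1$, and neither the number of points nor the rank bound can be improved. In Banach spaces with infinitely many such functionals, it suffices that every infinite sequence in the closed epigraph contain two terms whose sum stays in that set. We also give an existence criterion of Hall–Rado type, which is necessary and sufficient for the componentwise order of $\mathbb R^m$.

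**Keywords** Weak subgradient · Set-valued mapping · Contingent derivative · $m$-convex set · Nonconvex separation

## 1 Introduction

A weak subgradient is a linear perturbation that makes a prescribed point weakly efficient. Chen and Craven [1] introduced the notion for vector-valued mappings, and set-valued versions are due to Yang [2] and to Chen and Jahn [3]. Existence theorems for cone-convex mappings appear in [3–6], and the underlying extension theorems were examined by Zălinescu [7, 8]. Long, Peng and Li [9] moved the convexity assumption from the mapping to its contingent derivative, which they required to bound the increments of the mapping from below. All these results rest on separating one convex set by one hyperplane. We know of no existence theorem for Chen–Jahn subgradients that goes beyond this scheme.

The present paper shows that much less than convexity is needed, and that the admissible amount of nonconvexity grows with the number of independent scalarizations. We keep the lower bound on the increments used in [9]. If the derivative has calm lower bounds under $k$ linearly independent positive functionals (Definition 2.3), then subadditivity is needed for only *one pair among any $k+1$ points* (Theorem 3.1 and Corollary 3.1). This count is optimal. The case $k=1$ contains [9, Theorem 3.1]. It also contains [9, Theorem 3.2] once an interiority condition used in its proof is added; Example 3.2 shows that this theorem is false as printed. In Banach spaces with infinitely many such functionals, one pair in every infinite sequence of the closed epigraph is enough (Theorem 3.2). Theorem 3.3 allows the functionals to vary between parts of the graph.

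The hypothesis is modelled on the three-point convexity of Valentine [10] and the $m$-convexity of Kay and Guay [11]. Closed sets with these properties need not be finite unions of convex sets [12, 13], so one cannot simply separate piece by piece. Our main tool, Lemma 2.2, extends the Mazur–Orlicz theorem [14] to such sets. Its closest relatives known to us are the finite-dimensional results of Averkov [15] and Basu et al. [16], which bound the number of separating half-spaces by a Helly number. The idea of alternately minimizing and cutting also occurs in [16]. Here a different sublinear functional is used for each cut, which allows the cuts to be assembled into one linear operator.

## 2 Preliminaries

Let $X$ and $Y$ be real locally convex spaces with duals $X^*$ and $Y^*$, and let $L(X,Y)$ denote the continuous linear operators. The space $Y$ is ordered by a proper, closed, convex, pointed cone $C$ with nonempty interior. We fix $e\in\operatorname{int}C$ and put
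$$C^*:=\{y^*\in Y^*:\langle y^*,c\rangle\ge0\ \ \forall c\in C\}.$$
Nonzero members of $C^*$ are positive on $\operatorname{int}C$. Since $C^*$ separates the points of $Y$, we have $\dim\operatorname{span}C^*=\dim Y$, where all infinite dimensions are written $\infty$.

For $G:X\rightrightarrows Y$, put $\operatorname{Gr}G:=\{(x,y):y\in G(x)\}$ and $\operatorname{epi}G:=\operatorname{Gr}G+(\{0\}\times C)$. We call $G$ *$C$-convex* iff $\operatorname{epi}G$ is convex. The letter $k$ denotes a positive integer, and $r^\pm:=\max\{\pm r,0\}$.

**Definition 2.1** [17] The *contingent derivative* $DF(x_0,y_0)$ of a set-valued mapping $F$ at $(x_0,y_0)\in\operatorname{Gr}F$ is the mapping whose graph consists of all limits of nets $t_\alpha(x_\alpha-x_0,y_\alpha-y_0)$, where $t_\alpha>0$, $(x_\alpha,y_\alpha)\in\operatorname{Gr}F$ and $(x_\alpha,y_\alpha)\to(x_0,y_0)$.

This graph is a closed cone. If $\operatorname{Gr}F$ is itself a closed cone, then $DF(0,0)=F$.

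**Definition 2.2** Let $S$ be a subset of a locally convex space $Z$. Points $z_1,\dots,z_n\in\operatorname{cl}S$ form a *blocked chain* iff, whenever $i<j$,
$$z_i+t(z_j-z_i)\notin\operatorname{cl}S\quad\text{for all sufficiently small }t>0.$$
The supremum of the lengths of blocked chains is denoted by $\nu(S)$.

*Remark 2.1* We have $\nu(S)\le1$ exactly when $\operatorname{cl}S$ is convex. Indeed, if a segment with endpoints in $\operatorname{cl}S$ leaves this set, then the endpoints of one of its gaps form a blocked chain.

**Definition 2.3** A mapping $G:X\rightrightarrows Y$ has a *calm lower bound* under $y^*\in C^*$ iff there is a continuous seminorm $q$ on $X$ such that
$$\langle y^*,y\rangle\ge-q(x),\quad\forall(x,y)\in\operatorname{Gr}G.\tag{1}$$
The set of these $y^*$ is denoted by $\Lambda(G)$, and $d(G):=\dim\operatorname{span}\Lambda(G)$.

*Remark 2.2* Inequality (1) extends to $\operatorname{cl}\operatorname{epi}G$. If $X,Y$ are normed and $\|y\|\le L\|x\|$ on $\operatorname{Gr}G$ for some $L$, then $\Lambda(G)=C^*$ and $d(G)=\dim Y$.

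**Lemma 2.1** *Each of the following conditions implies $\nu(S)\le k$:*

(a) *any $k+1$ points of $S$ include two whose segment lies in $\operatorname{cl}S$;*

(b) *$S$ is a cone, and any $k+1$ points of $S$ include two whose sum lies in $\operatorname{cl}S$.*

*In particular, $\nu(S)\le k$ if $S$ is a union of $k$ convex sets.*

*Proof* Suppose that $z_1,\dots,z_{k+1}$ is a blocked chain. For one small $t>0$, all the points $z_i+t(z_j-z_i)$ with $i<j$ lie outside $\operatorname{cl}S$. This persists when the $z_i$ are replaced by nearby points of $S$, so (a) fails.

If $S$ is a cone, there is $s\in(0,1)$ such that $z_i+\tau z_j\notin\operatorname{cl}S$ for $i<j$ and $0<\tau\le s$. The points $s^iz_i\in\operatorname{cl}S$ then have all their pairwise sums outside $\operatorname{cl}S$. So do nearby points of $S$, and (b) fails. □

The next separation result is the basis of the paper.

**Lemma 2.2** *Let $S\subset Z$ satisfy $\nu(S)\le k$. Let $\rho_1,\dots,\rho_k$ be continuous sublinear functionals on $Z$, each nonnegative on $S$. Then there exist $\ell_1,\dots,\ell_k\in Z^*$ such that $\ell_i\le\rho_i$ for all $i$ and*
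$$\max_{1\le i\le k}\ell_i(z)\ge0,\quad\forall z\in S.$$

*Proof* We may assume that $S$ is closed, and proceed in three steps.

(I) *Reduction to a compact set.* Let $P_i:=\{\ell\in Z^*:\ell\le\rho_i\}$. This set is convex and weak\* compact, and $\rho_i(z)=\max_{\ell\in P_i}\ell(z)$ by the Hahn–Banach theorem. By compactness of $P_1\times\dots\times P_k$, it suffices to find, for each finite $A\subset S$ and each $\eta>0$, functionals $\ell_i\in P_i$ with
$$\max_{1\le i\le k}\ell_i(z)\ge-3\eta,\quad\forall z\in M:=S\cap\operatorname{conv}A.\tag{2}$$

(II) *Smoothing.* Since $M$ is compact, for each $j$ there is a finite set $Q_j\subset P_j$ such that $\max_{\ell\in Q_j}\ell(z)>-\eta$ on $M$. Define
$$\varphi_j(z):=\frac12\sum_{\ell\in Q_j}\big((\ell(z)+2\eta)^+\big)^2 .$$
Its Gâteaux derivative is $\varphi_j'(z)=\sum_{\ell\in Q_j}(\ell(z)+2\eta)^+\ell$. For $z\in M$, at least one coefficient exceeds $\eta$, and only functionals with $\ell(z)>-2\eta$ contribute. Hence, for $z\in M$,
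$$\varphi_j'(z)=w\bar\ell\quad\text{with}\quad w>\eta,\quad\bar\ell\in P_j,\quad\bar\ell(z)>-2\eta.\tag{3}$$

(III) *Successive cuts.* Put $\mu:=\eta^2/k$. Suppose that $\ell_i\in P_i$ has been chosen for all $i<j$, and let
$$h_i:=-\ell_i-3\eta,\qquad M_j:=\{z\in M:h_i(z)>0\ \ \forall i<j\}.$$
Thus $M_1=M$. If $M_j=\emptyset$, then (2) holds with any choice of the remaining functionals.

If $M_j\ne\emptyset$ and $j\le k$, consider on $M_j$ the barrier function
$$\Phi_j:=\varphi_j-\mu\sum_{i<j}\log h_i .$$
The continuous function $\exp(-\varphi_j/\mu)\prod_{i<j}h_i^+$ equals $\exp(-\Phi_j/\mu)$ on $M_j$ and vanishes on $M\setminus M_j$. It attains its maximum on $M$, so $\Phi_j$ has a minimizer $z_j\in M_j$. Define $\ell_j$ by writing $\varphi_j'(z_j)=w_j\ell_j$ as in (3).

Let $z\in M_{j+1}$. Then $\ell_j(z)<-3\eta$, and so $\ell_j(z-z_j)<-\eta$. Consequently,
$$\frac{d}{dt}\Phi_j\big(z_j+t(z-z_j)\big)\Big|_{t=0}
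=w_j\ell_j(z-z_j)+\mu\sum_{i<j}\Big(1-\frac{h_i(z)}{h_i(z_j)}\Big)<-\eta^2+\mu k=0 .$$
The segment $[z_j,z]$ lies in $\operatorname{conv}A$, and every $h_i$ with $i<j$ is positive on it. The minimality of $z_j$ therefore forces
$$z_j+t(z-z_j)\notin S\quad\text{for all sufficiently small }t>0.\tag{4}$$

Suppose that the construction reaches a nonempty set $M_{k+1}$, and choose $z_{k+1}$ in it. The sets $M_j$ decrease, so (4) makes $z_1,\dots,z_{k+1}$ a blocked chain. This contradicts $\nu(S)\le k$. Hence $M_j=\emptyset$ for some $j\le k+1$, and (2) follows. □

We also need two published results.

**Lemma 2.3** [18, Chaps. I and II] *Let $Z$ be a separable Banach space. Then $Z$ has an equivalent norm whose square is Gâteaux differentiable. Moreover, let $\Phi:Z\to\mathbb R\cup\{+\infty\}$ be proper, lower semicontinuous and bounded below, and let $\varepsilon>0$. Then there is a Gâteaux differentiable $\psi:Z\to\mathbb R$ with $\sup_z\|\psi'(z)\|\le\varepsilon$ such that $\Phi+\psi$ attains its minimum.*

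**Lemma 2.4** (Rado [19]) *Subsets $A_1,\dots,A_n$ of a vector space have linearly independent representatives $a_i\in A_i$ iff $\dim\operatorname{span}\bigcup_{i\in J}A_i\ge|J|$ for every $J\subset\{1,\dots,n\}$.*

## 3 Existence of Weak Subgradients

From now on, $K\subset X$ is any set, $x_0\in K$, and $F:K\rightrightarrows Y$ has nonempty values. Put $W:=Y\setminus(-\operatorname{int}C)$. This is a closed cone with $W+C\subset W$.

**Definition 3.1** [3] The *weak subdifferential* $\partial^wF(x_0)$ consists of the operators $T\in L(X,Y)$, called *weak subgradients*, for which
$$F(x)-F(x_0)-T(x-x_0)\subset W,\quad\forall x\in K.$$

**Theorem 3.1** *Suppose that $G:X\rightrightarrows Y$ satisfies:*

(i) $\nu(\operatorname{epi}G)\le k$;

(ii) $d(G)\ge k$;

(iii) $F(x)-F(x_0)\subset G(x-x_0)+C$ *for all $x\in K$.*

*Then $\partial^wF(x_0)$ contains an operator $T$ of rank at most $k$.*

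*More precisely, let $y_1^*,\dots,y_k^*\in\Lambda(G)$ be linearly independent, with seminorms $q_1,\dots,q_k$ as in (1). Then $T$ can be chosen so that $|y_i^*\circ T|\le q_i$ for all $i$ and*
$$\max_{1\le i\le k}\langle y_i^*,y-Tx\rangle\ge0,\quad\forall(x,y)\in\operatorname{epi}G.\tag{5}$$
*If $k=1$, one can also arrange that $Tx\notin-\operatorname{int}C\Leftrightarrow Tx\in C$ for every $x\in X$.*

*Proof* (I) The functionals $\rho_i(x,y):=\langle y_i^*,y\rangle+q_i(x)$ are continuous, sublinear and nonnegative on $\operatorname{epi}G$. Let $\ell_i\le\rho_i$ be given by Lemma 2.2. The linear functional $\ell_i(0,\cdot)$ is dominated by $y_i^*$, and hence equals it. Setting $x_i^*:=-\ell_i(\cdot,0)$, we obtain $|x_i^*|\le q_i$ and
$$\max_{1\le i\le k}\big(\langle y_i^*,y\rangle-\langle x_i^*,x\rangle\big)\ge0,\quad\forall(x,y)\in\operatorname{epi}G.\tag{6}$$

(II) By linear independence, there are $c_1,\dots,c_k\in Y$ biorthogonal to $y_1^*,\dots,y_k^*$. Define
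$$Tx:=\sum_{i=1}^k\langle x_i^*,x\rangle c_i .$$
Then $y_i^*\circ T=x_i^*$, so (6) becomes (5). Every $y_i^*$ is negative on $-\operatorname{int}C$, and therefore $y-Tx\in W$ on $\operatorname{epi}G$. By (iii), $T\in\partial^wF(x_0)$.

For $k=1$, take $c_1=e/\langle y_1^*,e\rangle$. Both sides of the stated equivalence then mean $\langle x_1^*,x\rangle\ge0$. □

Condition (iii) always holds for the *increment mapping*, defined by $F_0(u):=F(x_0+u)-F(x_0)$ on $K-x_0$ and by $F_0(u):=\emptyset$ elsewhere. Taking for $G$ the contingent derivative gives the following statement.

**Corollary 3.1** *Let $y_0\in F(x_0)$ and $D:=DF(x_0,y_0)$. Suppose that:*

(i) *for any $(u_1,v_1),\dots,(u_{k+1},v_{k+1})\in\operatorname{Gr}D$ there are $i<j$ with $v_i+v_j\in D(u_i+u_j)+C$;*

(ii) *some $k$ linearly independent members of $C^*$ are nonnegative on $D(0)$;*

(iii) *$F(x)-F(x_0)\subset D(x-x_0)+C$ for all $x\in K$;*

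(iv) *either $\dim Y=k$, or $D(U)\subset D(0)-e+C$ for some neighborhood $U$ of $0$.*

*Then $\partial^wF(x_0)$ contains an operator of rank at most $k$.*

*Proof* By (i), the cone $\operatorname{epi}D$ satisfies Lemma 2.1(b). It remains to prove $d(D)\ge k$. Let $y_1^*,\dots,y_k^*$ be as in (ii).

Under the second alternative in (iv), choose a continuous seminorm $q$ with $\{q\le1\}\subset U$. Then $\langle y_i^*,v\rangle\ge-\langle y_i^*,e\rangle$ whenever $v\in D(u)$ and $q(u)\le1$. By homogeneity, $\langle y_i^*,v\rangle\ge-\langle y_i^*,e\rangle q(u)$ on $\operatorname{Gr}D$. Thus $y_i^*\in\Lambda(D)$.

If $\dim Y=k$, fix a norm on $Y$ and let $y^*=\sum_i\lambda_iy_i^*$ with all $\lambda_i>0$. Then $y^*$ is positive on $D(0)\setminus\{0\}$. The set $E:=\{v:\|v\|=1,\ \langle y^*,v\rangle\le0\}$ is compact, and $\{0\}\times E$ misses the closed set $\operatorname{Gr}D$. Hence $\{q\le1\}\times E$ misses $\operatorname{Gr}D$ for some continuous seminorm $q$.

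By homogeneity, $\|v\|\le q(u)$ whenever $v\in D(u)$ and $\langle y^*,v\rangle<0$. So $\langle y^*,v\rangle\ge-\|y^*\|q(u)$ on $\operatorname{Gr}D$, that is, $y^*\in\Lambda(D)$. These functionals span $Y^*$. □

*Remark 3.1* In Theorems 3.1 and 3.2 of [9], one has $x_0\in\operatorname{int}K$, condition (iii) holds, and $D$ is $C$-convex on $K-x_0$. By homogeneity, $D$ then has nonempty values on $X$ and $\operatorname{epi}D$ is a convex cone. This is (i) with $k=1$.

The relation $D(0)\subset W$ is assumed in the second of these theorems. In the first, it follows from the assumed weak minimality of $y_0$ in $F(K)$. Separating $D(0)+C$ from $-\operatorname{int}C$ gives (ii).

Finally, (iv) holds if $\operatorname{epi}D$ has an interior point $(\bar u,\bar v)$. Indeed, adding a point $(-\bar u,v')\in\operatorname{Gr}D$ and a suitable point of $\{0\}\times C$, and then rescaling, shows that $(0,e)$ is interior. Hence $(-u,e)\in\operatorname{epi}D$ for $u$ near $0$, and so $D(u)+e\subset D(0)+C$.

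The upper bound $D(K-x_0)\subset a-\operatorname{int}C$ assumed in [9, Theorem 3.1] provides such an interior point. That theorem is therefore contained in the case $k=1$. So is [9, Theorem 3.2] under the condition $\operatorname{int}\operatorname{epi}D\neq\emptyset$, which its proof uses.

The first example shows that the numbers in Theorem 3.1 and Corollary 3.1 are optimal.

*Example 3.1* Let $(Y,C)$ be arbitrary, $K=X=\mathbb R^k$, and
$$F(x):=\big\{\min\{x_1,\dots,x_k\}\,e\big\}.$$
Then $DF(0,0)=F$, the epigraph is a union of $k$ convex cones, and $\Lambda(F)=C^*$. Both results apply when $\dim Y\ge k$.

Conversely, let $T\in\partial^wF(0)$. For each $i$, the subspace $\{x_ie-Tx:x\in X\}$ lies in $W$. By separation, it is annihilated by some $y_i^*\in C^*$ with $\langle y_i^*,e\rangle=1$. Thus $\langle y_i^*,Tx\rangle=x_i$ for all $i$, and $T$ is injective.

Hence $\partial^wF(0)\ne\emptyset$ if and only if $\dim Y\ge k$, and every weak subgradient has rank exactly $k$. In particular, $k-1$ functionals do not suffice in (ii). For $k\ge2$, neither $F$ nor its derivative is $C$-convex, and no rank-one operator is a weak subgradient.

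The second example shows that (iv) cannot be omitted. It adapts Zălinescu's use of discontinuous functionals [8] so as to obtain a closed graph.

*Example 3.2* Let $K=X$ be the space of finitely supported real sequences with the supremum norm, $Y=\mathbb R^2$ and $C=\mathbb R^2_+$. Put
$$f(x):=\sum_nx_n,\qquad p(x):=\sum_nn|x_n|,\qquad F(x):=\{f(x)\}\times(-\infty,-p(x)].$$
The function $p$ is lower semicontinuous, and for every $N\geq 1$,
$$|f(x)-f(x')|\le N\|x-x'\|+\frac{p(x)+p(x')}{N}.$$
It follows that $\operatorname{Gr}F$ is a closed convex cone, so $D:=DF(0,0)=F$. Moreover, $D(0)\subset W$ and
$$F(x)-F(0)=\{f(x)\}\times\mathbb R\subset D(x)+C.$$
All the stated hypotheses of [9, Theorem 3.2] therefore hold. However, the first component of a weak subgradient would be dominated by $f$, and hence equal to $f$. Since $f$ is discontinuous, $\partial^wF(0)=\emptyset$.

In Banach spaces with infinitely many scalarizations, no finite bound on the nonconvexity is needed.

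**Theorem 3.2** *Let $X$ and $Y$ be Banach spaces. Let $G:X\rightrightarrows Y$ be a mapping whose graph is a cone, for instance $G=DF(x_0,y_0)$, and put $S:=\operatorname{cl}\operatorname{epi}G$. Suppose that:*

(i) *for every infinite sequence $(z_n)$ in $S$ there are $i<j$ with $z_i+z_j\in S$;*

(ii) $d(G)=\infty$;

(iii) $F(x)-F(x_0)\subset G(x-x_0)+C$ *for all $x\in K$.*

*Then $\partial^wF(x_0)$ contains an operator of finite rank.*

*Proof* Say that a set $A\subset S$ *excludes* $T\in L(X,Y)$ iff $y-Tx\in-\operatorname{int}C$ for some $(x,y)\in A$. If the conclusion fails, then by (iii) the set $S$ excludes every finite-rank operator. We derive a contradiction in three steps.

(I) *Separable reduction.* For a finite-dimensional subspace $R\subset Y$, each closed ball of $L(X,R)$ is compact under pointwise convergence. The operators excluded by one point form an open set in this topology. So a finite subset of $S$ excludes the whole ball. Consequently, if $R$ has at most countable dimension, some countable subset of $S$ excludes all finite-rank operators with range in $R$.

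Choose linearly independent $y_1^*,y_2^*,\ldots\in\Lambda(G)$. Choose a subspace $R_1\ni e$ of countable dimension on which they remain independent; it suffices to include biorthogonal vectors for each initial segment. Given $R_n$, let $A_n\subset S$ be a countable set as above, and let $R_{n+1}$ be spanned by $R_n$ and the second components of $A_n$.

Put $R:=\bigcup_nR_n$ and $Y_0:=\operatorname{cl}R$. Let $X_0$ be the closed span of the first components of $\bigcup_nA_n$, renormed as in Lemma 2.3. Then $Z_0:=X_0\times Y_0$, with the sum norm, is a separable Banach space. The closed cone $S_0:=S\cap Z_0$ excludes every finite-rank operator with range in $R$.

(II) *An infinite sequence of cuts.* We construct points $z_j\in S_0$ and functionals $\ell_j\in Z_0^*$, written $\ell_j(x,y)=\langle v_j^*,y\rangle-\langle x_j^*,x\rangle$, such that:

(a) $v_1^*,\dots,v_j^*$ are linearly independent in $Y_0^*$;

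(b) if $z\in Z_0$ and $\ell_j(z)<0$, then $z_j+tz\notin S_0$ for all sufficiently small $t>0$;

(c) $\ell_i(z_j)<0$ for all $i<j$.

Suppose that this has been done for all indices below $j$, and put
$$\Omega:=\{z\in Z_0:\ell_i(z)<0\ \ \forall i<j\}.$$
We first check that $S_0\cap\Omega\ne\emptyset$. This is clear for $j=1$, so let $j>1$. The set $S_0$ is stable under addition of $\{0\}\times(C\cap Y_0)$. By (b), each $v_i^*$ with $i<j$ is therefore nonnegative on $C\cap Y_0$. Being nonzero, it is positive on $Y_0\cap\operatorname{int}C$.

Since $R$ is dense in $Y_0$, there are $c_i\in R$ biorthogonal to these $v_i^*$. Extend the $x_i^*$ continuously to $X$ and set $Tx:=\sum_{i<j}\langle x_i^*,x\rangle c_i$. By (I), some $(x,y)\in S_0$ excludes $T$. Then $\ell_i(x,y)=\langle v_i^*,y-Tx\rangle<0$ for all $i<j$, as required.

Let $V:=\operatorname{span}\{v_i^*:i<j\}$. Choose $n$ with $v^*:=y_n^*|_{Y_0}\notin V$, and take $0<\varepsilon<\operatorname{dist}(v^*,V)$. On $\Omega$ define
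$$\Phi(x,y):=\langle v^*,y\rangle+\|x\|^2-\sum_{i<j}\frac1{\ell_i(x,y)} .$$
By (1), $\Phi$ is bounded below on $S_0\cap\Omega$. It tends to $+\infty$ at each boundary point of $\Omega$. Thus the function equal to $\Phi$ on $S_0\cap\Omega$ and to $+\infty$ elsewhere is proper, lower semicontinuous and bounded below.

Take $\psi$ from Lemma 2.3, let $z_j$ minimize $\Phi+\psi$ on $S_0\cap\Omega$, and put $\ell_j:=(\Phi+\psi)'(z_j)$. Then (c) holds. Property (b) follows from minimality, because $\Omega$ is open. Finally,
$$v_j^*=v^*+\sum_{i<j}\ell_i(z_j)^{-2}v_i^*+\psi'(z_j)(0,\cdot),$$
where the last term has norm at most $\varepsilon$. Hence $v_j^*\notin V$, which gives (a).

(III) *Rescaling.* By (b) and (c), we can choose $t_1,t_2,\ldots>0$ successively so that $z_i+(t_j/t_i)z_j\notin S_0$ whenever $i<j$. The points $t_jz_j$ belong to $S$. Their pairwise sums lie in $Z_0\setminus S_0$, and hence outside $S$. This contradicts (i). □

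The next example shows that the conditions labelled (i) do not reduce to piecewise convexity. The idea of encoding a graph by removing wedges from a convex set comes from [12] and [13, Sect. 3].

*Example 3.3* Let $H$ be a graph on $\mathbb N$ with at least one edge, and let $X=\ell^1$ with unit vectors $\delta_i$. Define $F(x):=\{g(x)e\}$, where
$$a_{ij}(x):=x_i-\sum_{l\ne i,j}x_l,\qquad g(x):=\max\Big\{\|x^-\|_1,\ \sup_{ij\in H}\min\{a_{ij}(x),a_{ji}(x)\}\Big\}.$$
The function $g$ is Lipschitz and positively homogeneous. Thus $DF(0,0)=F$, the epigraph is closed, and $\Lambda(F)=C^*$.

Suppose that $g(x+x')>g(x)+g(x')$. Since $x\mapsto\|x^-\|_1$ is sublinear, there is an edge $ij$ for which both $a_{ij}(x+x')$ and $a_{ji}(x+x')$ exceed $g(x)+g(x')$. At any point, at most one of $a_{ij},a_{ji}$ exceeds $g$. After interchanging $i$ and $j$ if necessary, we get
$$a_{ij}(x)>g(x)\ge a_{ji}(x),\qquad a_{ji}(x')>g(x')\ge a_{ij}(x').$$
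Together with $g(x)\ge\|x^-\|_1$, this gives $x_i>x_j$ and $x_i>\sum_{l\ne i,j}x_l^+$. So $x_i$ is the strictly largest coordinate of $x$, and likewise $x_j'$ is that of $x'$. Hence a family of points violating subadditivity pairwise yields a clique of $H$ of the same size.

On the other hand, $g(\delta_i)=0$, while $g((1-t)\delta_i+t\delta_j)>0$ for every edge $ij$ and $0<t<1$. So writing $\operatorname{epi}F$ as a union of $N$ convex sets yields a proper $N$-coloring of $H$, and every finite clique yields a blocked chain.

If $H$ is triangle-free with infinite chromatic number [20], then Corollary 3.1(i) holds with $k=2$, although $\operatorname{epi}F$ is not a finite union of convex sets. If $H$ is a disjoint union of complete graphs of all finite sizes, then Theorem 3.2(i) holds, although $\nu(\operatorname{epi}F)=\infty$.

We return to locally convex spaces and let the scalarizations depend on the part of the graph.

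**Theorem 3.3** *Suppose that $G_1,\dots,G_r:X\rightrightarrows Y$ and positive integers $k_1,\dots,k_r$ satisfy:*

(i) $\nu(\operatorname{epi}G_s)\le k_s$ *for every $s$;*

(ii) $\dim\operatorname{span}\bigcup_{s\in J}\Lambda(G_s)\ge\sum_{s\in J}k_s$ *for every $J\subset\{1,\dots,r\}$;*

(iii) $F(x)-F(x_0)\subset\bigcup_sG_s(x-x_0)+C$ *for all $x\in K$.*

*Then $\partial^wF(x_0)\ne\emptyset$. If $Y=\mathbb R^m$ and $C=\mathbb R^m_+$, the existence of such a family is also necessary for $\partial^wF(x_0)\ne\emptyset$.*

*Proof* Apply Lemma 2.4 to the family in which $\Lambda(G_s)$ is repeated $k_s$ times. We obtain functionals $y_{s,i}^*\in\Lambda(G_s)$, $1\le i\le k_s$, which together are linearly independent. Step (I) in the proof of Theorem 3.1 gives $x_{s,i}^*\in X^*$ for which (6) holds on $\operatorname{epi}G_s$. As in Step (II), there is $T\in L(X,Y)$ with $y_{s,i}^*\circ T=x_{s,i}^*$ for all $s$ and $i$. Then $y-Tx\in W$ on every $\operatorname{epi}G_s$, and $T\in\partial^wF(x_0)$ by (iii).

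For the converse, let $T\in\partial^wF(x_0)$. Take $r=m$, $k_s=1$ and $G_s(x):=\{y:y_s\ge(Tx)_s\}$. These mappings have convex epigraphs, and $\Lambda(G_s)$ contains the $s$th coordinate functional. Condition (iii) restates Definition 3.1. □

*Remark 3.2* For any ordering cone, condition (ii) is the weakest possible in terms of the sets $\Lambda(G_s)$ and the numbers $k_s$, when these sets are weak\* closed. To see this, let $\Lambda_s\subset C^*$ be weak\* closed convex cones with dual cones $C_s\subset Y$. On $X=\prod_s\mathbb R^{k_s}$, put
$$G_s(x):=\big(\min_ix_{s,i}\big)e+C_s,\qquad F(0):=\{0\},\qquad F(x):=\bigcup_sG_s(x)\quad(x\ne0).$$
Then $\Lambda(G_s)=\Lambda_s$, and (i) and (iii) hold at $x_0=0$. Let $T\in\partial^wF(0)$. Since $W$ is closed, it contains each convex cone $\{x_{s,i}e-Tx:x\in X\}+C_s$. Separation gives $y_{s,i}^*\in\Lambda_s$ with $\langle y_{s,i}^*,Tx\rangle=x_{s,i}$ for all $x$. These functionals are linearly independent, so (ii) must hold.

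## 4 Properties of Weak Subgradients

Lemma 2.2 also describes the whole weak subdifferential when $\nu(\operatorname{epi}F_0)$ is finite. No calmness assumption is needed here.

**Theorem 4.1** *Suppose that $\nu(\operatorname{epi}F_0)\le k$, and let $T\in L(X,Y)$. Then $T\in\partial^wF(x_0)$ if and only if there exist $y_1^*,\dots,y_k^*\in C^*\setminus\{0\}$ such that*
$$\max_{1\le i\le k}\langle y_i^*,y-y'-T(x-x_0)\rangle\ge0,\quad\forall(x,y)\in\operatorname{Gr}F,\ \forall y'\in F(x_0).\tag{7}$$
*Moreover, if $\partial^wF(x_0)$ is nonempty, then it contains an operator of rank at most $k$.*

*Proof* Condition (7) is sufficient, because each $y_i^*$ is negative on $-\operatorname{int}C$.

Conversely, let $T\in\partial^wF(x_0)$. The scalarizing functional $\xi(y):=\inf\{r:re-y\in C\}$ is continuous and sublinear, and $\{\xi\ge0\}=W$; see [21]. Hence $\rho(u,v):=\xi(v-Tu)$ is nonnegative on $\operatorname{epi}F_0$. Apply Lemma 2.2 with all $\rho_i$ equal to $\rho$.

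Each resulting $\ell_i$ is nonpositive on the subspace $\operatorname{Gr}T$, and so vanishes there. Thus $\ell_i(u,v)=\langle y_i^*,v-Tu\rangle$ with $y_i^*\le\xi$. Since $\xi\le0$ on $-C$ and $\xi(-e)=-1$, we have $y_i^*\in C^*\setminus\{0\}$. This proves (7).

Finally, let $P$ be a continuous projection of $Y$ with kernel $\bigcap_i\ker y_i^*$. Its rank is at most $k$, and $y_i^*\circ P=y_i^*$. Therefore $P\circ T$ also satisfies (7). □

*Remark 4.1* If $F$ is $C$-convex and $F(x_0)-C$ is convex, then $\operatorname{epi}F_0$ is convex, and the case $k=1$ gives [9, Theorem 4.1]. In this setting, Theorems 3.1 and 4.1 show that $\partial^wF(x_0)\ne\emptyset$ if and only if $d(F_0)\ge1$. Every valid existence result for this class of mappings is therefore covered by the case $k=1$ of Theorem 3.1.

## 5 Conclusions

Suppose that the contingent derivative bounds the increments of the mapping from below and has calm lower bounds under $k$ independent positive functionals. Then its cone-convexity can be replaced by subadditivity for one pair among any $k+1$ points, and this count is sharp. In Banach spaces with infinitely many such functionals, one pair in every infinite sequence of the closed epigraph suffices. The proof of the latter result uses completeness, and we have not determined whether it holds in all locally convex spaces.

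## References

1. Chen, G.Y., Craven, B.D.: A vector variational inequality and optimization over an efficient set. Z. Oper. Res. **34**, 1–12 (1990)
2. Yang, X.Q.: A Hahn–Banach theorem in ordered linear spaces and its applications. Optimization **25**, 1–9 (1992)
3. Chen, G.Y., Jahn, J.: Optimality conditions for set-valued optimization problems. Math. Methods Oper. Res. **48**, 187–200 (1998)
4. Peng, J.W., Lee, H.W.J., Rong, W.D., Yang, X.M.: Hahn–Banach theorems and subgradients of set-valued maps. Math. Methods Oper. Res. **61**, 281–297 (2005)
5. Li, S.J., Guo, X.L.: Weak subdifferential for set-valued mappings and its applications. Nonlinear Anal. **71**, 5781–5789 (2009)
6. Hernández, E., Rodríguez-Marín, L.: Weak and strong subgradients of set-valued maps. J. Optim. Theory Appl. **149**, 352–365 (2011)
7. Zălinescu, C.: Hahn–Banach extension theorems for multifunctions revisited. Math. Methods Oper. Res. **68**, 493–508 (2008)
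8. Zălinescu, C.: On some extension theorems for multifunctions. arXiv:1303.2203 (2013)
9. Long, X.J., Peng, J.W., Li, X.B.: Weak subdifferentials for set-valued mappings. J. Optim. Theory Appl. **162**, 1–12 (2014)
10. Valentine, F.A.: A three point convexity property. Pac. J. Math. **7**, 1227–1235 (1957)
11. Kay, D.C., Guay, M.D.: Convexity and a certain property $P_m$. Isr. J. Math. **8**, 39–52 (1970)
12. Kojman, M., Perles, M.A., Shelah, S.: Sets in a Euclidean space which are not a countable union of convex subsets. Isr. J. Math. **70**, 313–342 (1990)
13. Cibulka, J., Korbelář, M., Kynčl, J., Mészáros, V., Stolař, R., Valtr, P.: On three measures of non-convexity. arXiv:1410.0407 (2014)
14. Mazur, S., Orlicz, W.: Sur les espaces métriques linéaires II. Stud. Math. **13**, 137–179 (1953)
15. Averkov, G.: On maximal $S$-free sets and the Helly number for the family of $S$-convex sets. SIAM J. Discrete Math. **27**, 1610–1624 (2013)
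16. Basu, A., Conforti, M., Cornuéjols, G., Weismantel, R., Weltge, S.: Optimality certificates for convex minimization and Helly numbers. Oper. Res. Lett. **45**, 671–674 (2017)
17. Aubin, J.P., Frankowska, H.: Set-Valued Analysis. Birkhäuser, Boston (1990)
18. Deville, R., Godefroy, G., Zizler, V.: Smoothness and Renormings in Banach Spaces. Longman, Harlow (1993)
19. Rado, R.: A theorem on independence relations. Q. J. Math. **13**, 83–89 (1942)
20. Mycielski, J.: Sur le coloriage des graphes. Colloq. Math. **3**, 161–162 (1955)
21. Gerth, C., Weidner, P.: Nonconvex separation theorems and some applications in vector optimization. J. Optim. Theory Appl. **67**, 297–320 (1990)
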